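\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Regret for Combinatorial Bandits\\ under Weak Optimal Set Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial bandits in which a learner offers $k$ out of $n$ arms per round, and the reward of an arm depends on the arms offered with it. The arms need not be totally ordered. The only structure is the weak optimal set consistency of Yang, Ren, Dhillon and Sanghavi, who proved regret bounds $O(k^2n\log T/\epsilon)$ and $O(k^2\sqrt{nT\log T})$, where $\epsilon$ is the gap between the best two sets.

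We give a parameter-free algorithm with regret
\[
O\left(\min\left\{\sqrt{VnT},\ \frac{Vn}{\epsilon}\Big(1+\frac1k\log\Big(1+\frac{\epsilon^2T}{Vn}\Big)\Big)\right\}\right),
\]
where $V\le k$ is the expected reward of the best set. The coefficient of $\log T$ improves by a factor $k^2$ in general, and by $k^3$ when at most one arm is rewarded per round. For $n\ge2k$ we prove a matching lower bound, which determines the minimax regret up to an absolute constant at every horizon. We also show that the UCB algorithm of the earlier work does not attain this rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Recommendation and advertising systems fill several display slots at once and learn from the response to each item. In the corresponding bandit problem, a learner selects a set $s$ of $k$ arms out of $n$ in each of $T$ rounds, sees a reward for every selected arm, and competes with the set $s^*$ of largest expected total reward.

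The response to an item usually depends on the other items shown, and it may be impossible to rank the items consistently. \citet{yang2021} identified a condition that allows such behavior and keeps the problem tractable. Their \emph{weak optimal set consistency} (Assumption~\ref{as:weak}) asks only that each arm of $s^*$ earn at least as much in any other set as it does in $s^*$. Under this condition they showed that playing the $k$ largest upper confidence bounds (UCB) has regret $O(k^2n\log T/\epsilon)$. Their lower bounds are $\Omega(n\log T/\epsilon)$ in general and $\Omega(n\log T/(k\epsilon))$ when at most one arm is rewarded per round. This paper closes both gaps.

\subsection{A soft threshold, a one-sided bias, and the cost of a wrong set}

Our algorithm keeps a score for each arm and one common threshold. An arm above the threshold is always played. An arm below it is played with a probability that decays with its distance from the threshold, and the threshold is set so that the probabilities $x_i(t)$ sum to $k$. The set $s(t)$ is drawn by dependent rounding. The score of arm $i$ then grows by $\hat X_i(t)$, which is its reward divided by $x_i(t)$ if it was played, and zero otherwise.

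An arm has no fixed mean here, so there is nothing for $\hat X_i(t)$ to estimate without bias. The following lemma is the substitute. Write $P(i|s)$ for the mean reward of arm $i$ in set $s$, and $\E_t,\PP_t$ for conditioning on the rounds before $t$. Let $d_t=\sum_{j\notin s^*}x_j(t)$ be the expected number of wrong arms in $s(t)$.

\begin{lemma}[One-sided bias and wrong sets]\label{lem:key}
Under Assumption~\ref{as:weak}, in every round of Algorithm~\ref{alg:main},
\[
\E_t\hat X_i(t)\ge P(i|s^*)\quad\text{for all }i\in s^*,\qquad\qquad
\PP_t(s(t)\ne s^*)\ge\tfrac35\min\{1,d_t\}.
\]
\end{lemma}

By the first inequality, it suffices to collect nearly as much reward as the total score of $s^*$. We show that the algorithm does so on every sample path, with an error that accrues only when the threshold rises. By the second inequality, the regret is at least of order $\epsilon\,\E\sum_t\min\{1,d_t\}$. The main work is to connect the two statements. We prove that the threshold rises at an amortized speed $O(V/k)$ when rounds are weighted by $\min\{1,d_t\}$ (Lemma~\ref{lem:speed}), although individual arms may earn far more than $V/k$.

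Our \textbf{main contributions} are the following.
\begin{itemize}
\item We prove regret $O\big(\frac{Vn}{k\epsilon}(k+\log T)\big)$ and $O(\sqrt{VnT})$ for one algorithm that knows none of $T$, $\epsilon$ and $V$ (Theorems~\ref{thm:gap} and~\ref{thm:free}). No assumption is added to those of \citet{yang2021}.
\item We prove a matching finite-time lower bound (Theorem~\ref{thm:lower}). For general rewards it contains an additive term $kn/\epsilon$, which is absent when rewards do not depend on the set.
\item We show that top-$k$ UCB can suffer regret $\Omega(kn\log T/\epsilon)$ (Proposition~\ref{prop:ucb}). A change of algorithm is therefore necessary.
\end{itemize}

\section{Motivation and Related Work}\label{sec:related}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Result & Rewarded arms per round & Gap-dependent & Gap-independent\\
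\midrule
UCB \citep{yang2021} & any & $O(k^2n\log T/\epsilon)$ & $O(k^2\sqrt{nT\log T})$\\
\midrule
Earlier lower bounds & any & $\Omega(n\log T/\epsilon)$ & $\Omega(\sqrt{knT})$\\
This paper & any & $\Theta\big(n(k+\ell_k)/\epsilon\big)$ & $\Theta(\sqrt{knT})$\\
\midrule
Earlier lower bounds & at most one & $\Omega(n\log T/(k\epsilon))$ & $\Omega(\sqrt{nT})$\\
This paper & at most one & $\Theta\big(n(k+\ell_1)/(k\epsilon)\big)$ & $\Theta(\sqrt{nT})$\\
\bottomrule
\end{tabular}}
\caption{Regret under Assumption~\ref{as:weak} for large $T$, with $\ell_v=\log(1+\epsilon^2T/(vn))$. Corollary~\ref{cor:minimax} gives the parameter range and covers all horizons. The earlier lower bounds are from \citet{yang2021} (gap-dependent), \citet{lattimore2018} ($\sqrt{knT}$) and \citet{chen2018} ($\sqrt{nT}$).}
\label{tab:rates}
\end{table}

\paragraph{Set-dependent Rewards.}
The model and the assumption are due to \citet{yang2021}, whose upper bounds are the best we know of for this class (Table~\ref{tab:rates}). Two later papers return to UCB under inconsistent feedback \citep{yang2023,yang2026}; for these we rely on the abstracts. The more recent one announces $O(\min\{k^3n\log T/\epsilon,\,k^2\sqrt{nT\log T}\})$ under a structural condition called PRISM.

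\paragraph{Set-independent Rewards.}
When the reward vector is fixed before the set is drawn, the minimax regret is of order $\sqrt{knT}$ for $n\ge2k$ \citep{audibert2014,lattimore2018}. \citet{zimmert2019} attain this rate together with $O(n(\log T+\log^2n)/\epsilon)$ on stochastic instances; see \citet{chen2026} for a recent development. These results do not cover set-dependent rewards. In particular, the stochastic analysis of \citet{zimmert2019} for $k$-sets charges at least $\epsilon$ for \emph{each} wrong arm. In our setting a set with many wrong arms may cost only $\epsilon$ in total.

\paragraph{Single-choice Feedback.}
For the multinomial logit (MNL) model, \citet{agrawal2019} obtain $\sqrt{nT}$ up to logarithmic factors. \citet{chen2018} prove $\Omega(\min\{T,\sqrt{nT}\})$ for $k\le n/4$, using instances with equal revenues. Theorem~\ref{thm:free} matches their bound, with no logarithm, for every single-choice model that satisfies Assumption~\ref{as:weak}. It does not address unequal revenues.

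\paragraph{Techniques.}
Importance-weighted gains, and bounds that scale with the gain, go back to \citet{auer2002}. Normalization by an implicit threshold is from \citet{audibert2009}, and tuning a learning rate by the algorithm's own progress is from \citet{gentile2002}. Dependent rounding \citep{gandhi2006} was used for multiple plays by \citet{uchiya2010}. We use the self-bounding method of \citet{wei2018} and \citet{zimmert2021}. From \citet{zimmert2019} we take the idea that the error of an arm should vanish as its probability approaches either $0$ or $1$. The logarithmic term in our potential is related to the log-barriers of \citet{wei2018} and \citet{bubeck2018}. What we add is the particular threshold rule, its analysis under set-dependent rewards, and the lower bound construction of Appendix~\ref{app:additive}.

\section{Problem Setup and the Consistency Assumption}\label{sec:setup}

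We fix notation, recall the assumption, and then define the reward models in which optimality is measured.

\subsection{Notations and Definitions}

The arms are $[n]=\{1,\dots,n\}$, and a \emph{set} is a subset of size $k$, where $1\le k<n$. Each set $s$ has an unknown distribution of reward vectors in $[0,1]^s$, with means $P(i|s)$. The coordinates may be arbitrarily dependent. In round $t$ the learner selects $s(t)$ and observes a fresh sample $(X_i(t))_{i\in s(t)}$ from its distribution.

Let $V(s)=\sum_{i\in s}P(i|s)$, let $s^*$ be a maximizer, and put
\[
V=V(s^*),\qquad q=V/k,\qquad P_i^*=P(i|s^*),\qquad W_t=\sum_{\tau\le t}\sum_{i\in s(\tau)}X_i(\tau).
\]
The regret is $R(T)=VT-\E W_T$, and the \emph{gap} is $\min_{s\ne s^*}(V-V(s))$. Logarithms are natural, and $y_+=\max\{y,0\}$.

\subsection{Weak Optimal Set Consistency}

\begin{assumption}[\citealp{yang2021}]\label{as:weak}
$P(i|s)\ge P(i|s^*)$ for every set $s$ and every $i\in s\cap s^*$.
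\end{assumption}

\citet{yang2021} verify this for set-independent rewards, MNL, and random utility models with i.i.d.\ noise. They also give instances with cyclic and reversed preferences that satisfy it.

If the gap is at least $\epsilon$, then
\begin{equation}\label{eq:epsq}
\epsilon\le q .
\end{equation}
Indeed, some $i\in s^*$ has $P_i^*\le q$. By Assumption~\ref{as:weak}, replacing it with any arm outside $s^*$ loses at most $P_i^*$.

\subsection{Reward Models}

For $v\in\{1,\dots,k\}$, let $\M(v,\epsilon)$ be the class of instances that satisfy Assumption~\ref{as:weak}, have gap at least $\epsilon$, and have binary rewards with at most $v$ ones per round. In this class $V\le v$, so by \eqref{eq:epsq} it is empty unless $\epsilon\le v/k$. The cases $v=1$ and $v=k$ are the models $\M1$ and $\M2$ of \citet{yang2021}.

\section{Algorithm and Regret Analysis}\label{sec:upper}

This section gives the algorithm, states the two upper bounds, and derives them from three lemmas. The longer proofs are in Appendix~\ref{app:upper}.

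\subsection{Algorithm}

For a score $g\ge0$ and a threshold $b^2$, with $b>0$, define
\begin{equation}\label{eq:phi}
w(g,b)=\frac{(b^2-g)_+}{2b}\in\Big[0,\frac b2\Big],\qquad \phi(g,b)=\frac1{1+w(g,b)^2}.
\end{equation}
The distance below the threshold is measured in units of the square root of the threshold. This takes the place of a learning rate.

\begin{algorithm}[h]
\caption{\textsc{Soft Threshold with Dependent Rounding}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of arms $n$, set size $k$
\STATE \textbf{Initialize:} $G_i(1)=0$ for all $i\in[n]$
\FOR{$t=1,2,\dots$}
\STATE Find $b_t>0$ with $\sum_{i}\phi(G_i(t),b_t)=k$, and set $x_i(t)=\phi(G_i(t),b_t)$
\STATE Draw $s(t)$ by dependent rounding of $x(t)$, play it, and observe the rewards
\STATE Set $\hat X_i(t)=X_i(t)/x_i(t)$ for $i\in s(t)$, and $\hat X_i(t)=0$ otherwise
\STATE Set $G_i(t+1)=G_i(t)+\hat X_i(t)$ for all $i$
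\ENDFOR
\end{algorithmic}
\end{algorithm}

The sum in line 4 is continuous and non-increasing in $b$. It tends to $n$ as $b\to0$ and to $0$ as $b\to\infty$, and it is strictly decreasing wherever it is below $n$. So $b_t$ exists and is unique; we take this one-dimensional root to be computed exactly. Since $\phi$ is non-decreasing in $g$, we have $b_{t+1}\ge b_t$. Initially $x_i(1)=k/n$ and $b_1^2=4(n-k)/k$.

Dependent rounding starts from $y=x(t)$. While $y$ has two fractional coordinates $y_i,y_j$, let $\sigma=\min\{1-y_i,y_j\}$ and $\sigma'=\min\{y_i,1-y_j\}$. Replace the pair by $(y_i+\xi,y_j-\xi)$, where $\xi\in\{\sigma,-\sigma'\}$ is random with mean zero. Each step preserves the sum and makes a coordinate integral. After fewer than $n$ steps, $y$ is the indicator of a set $s(t)$ with $\PP_t(i\in s(t))=x_i(t)$.

\subsection{Regret Bound}

\begin{theorem}[Gap-dependent regret upper bound]\label{thm:gap}
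Suppose Assumption~\ref{as:weak} holds and the gap is at least $\epsilon>0$. For every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
R(T)\le\frac{2520\,Vn}{\epsilon}\left(8+\frac1k\log\Big(1+\frac{\epsilon^2T}{Vn}\Big)\right).
\]
\end{theorem}

The same algorithm also handles a small or zero gap.

\begin{theorem}[Gap-independent regret upper bound]\label{thm:free}
Suppose Assumption~\ref{as:weak} holds. For every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
R(T)\le\min\big\{VT,\ 20\sqrt{VnT}+260n\big\}\le280\sqrt{VnT}.
\]
\end{theorem}

Both bounds increase with $V$. We may therefore replace $V$ by $k$ in general and by $1$ under single-choice feedback. We have not optimized the constants.

\subsection{Proof of the Upper Bounds}

We start with the lemma from the introduction.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $i\in s^*$, Assumption~\ref{as:weak} gives
\[
\E_t\hat X_i(t)=\frac1{x_i(t)}\sum_{s\ni i}\PP_t(s(t)=s)\,P(i|s)\ge P_i^*.
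\]
The second claim follows from the negative correlation property of \citet{gandhi2006}, whose proof we recall. A rounding step preserves the mean of each coordinate, and $\E[(y_i+\xi)(y_j-\xi)]\le y_iy_j$. So $\prod_{i\in s^*}y_i$ is a supermartingale. Since $\sum_{i\in s^*}(1-x_i(t))=d_t$,
\[
\PP_t(s(t)=s^*)\le\prod_{i\in s^*}x_i(t)\le e^{-d_t}.
\]
Finally, $1-e^{-d}\ge(1-e^{-1})\min\{1,d\}$ for $d\ge0$.
\end{proof}

Next we compare the collected reward with the scores. Define
\[
K(g,b)=2b\,\big(w(g,b)-\arctan w(g,b)\big)\ge0,
\]
which vanishes for scores above the threshold.

\begin{lemma}[Pathwise bound]\label{lem:path}
On every sample path and for every $t\ge0$,
\begin{align}
\sum_{i\in s^*}\big[G_i(t+1)+K(G_i(t+1),b_{t+1})\big]&\le W_t+4n+14\sum_{\tau=1}^t\sqrt{nd_\tau}\,(b_{\tau+1}-b_\tau),\label{eq:path}\\
k\,b_{t+1}^2&\le2W_t+332n.\label{eq:bsize}
\end{align}
\end{lemma}

By \eqref{eq:bsize} and $\hat X_i(t)\le1+b_t^2/4$, all variables below are bounded for fixed $T$. Put $u_t=\min\{1,d_t\}$ and
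\begin{align*}
U&=\E\sum_{t=1}^T\sum_{i\in s^*}\big(\E_t\hat X_i(t)-P_i^*\big),&
Z&=\E\sum_{i\in s^*}K(G_i(T+1),b_{T+1}),\\
A&=\E\sum_{t=1}^T\sqrt{nd_t}\,(b_{t+1}-b_t),&
J&=\E\sum_{t=1}^Tu_t\,(b_{t+1}^2-b_t^2).
\end{align*}
Every term of $U$ is non-negative by Lemma~\ref{lem:key}, and $Z\ge0$. Since $\E\sum_{i\in s^*}G_i(T+1)=VT+U$, taking expectations in \eqref{eq:path} gives the following.

\begin{corollary}[Regret decomposition]\label{cor:decomp}
The quantity $D=R(T)+U+Z$ satisfies $R(T)\le D\le4n+14A$.
\end{corollary}

We keep $U$ and $Z$ because they pay for rounds in which the threshold rises unusually fast.

\begin{lemma}[Speed of the threshold]\label{lem:speed}
Under the hypotheses of Theorem~\ref{thm:gap}, $J\le45\,(q/\epsilon)\,D+827n$.
\end{lemma}

The two theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\gamma=\epsilon/(1260q)$ and $\beta=\sqrt{nk}/(2\gamma)$. By \eqref{eq:epsq}, $\gamma\le1/1260$. Since $d_t\le k$, we always have $\sqrt{nd_t}\le\sqrt{nk}$. For $b\ge\beta$ we also have
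\[
\sqrt{nd_t}\le2\gamma b\,u_t+\frac n{8\gamma b}.
\]
If $d_t\le1$, this is the AM--GM inequality. If $d_t>1$, it follows from $\sqrt{nk}=2\gamma\beta$.

Write $A=\E\sum_t\int_{b_t}^{b_{t+1}}\sqrt{nd_t}\,db$. Use the first bound below $\beta$ and the second above it, and then apply Jensen's inequality. This gives
\[
A\le\frac{nk}{2\gamma}+\gamma J+\frac n{16\gamma}\log\Big(1+\frac{\E b_{T+1}^2}{\beta^2}\Big).
\]
By \eqref{eq:bsize} and $\E W_T\le VT$,
\[
\frac{\E b_{T+1}^2}{\beta^2}\le\frac{8\gamma^2VT}{nk^2}+\frac{1328\gamma^2}{k^2}\le\frac{\epsilon^2T}{Vn}+1 .
\]
So the logarithm is at most $1+\ell$, where $\ell=\log(1+\epsilon^2T/(Vn))$. Lemma~\ref{lem:speed} gives $14\gamma J\le D/2+10n$. Substituting in Corollary~\ref{cor:decomp},
\[
\frac D2\le14n+\frac{7nk}\gamma+\frac{7n}{8\gamma}(1+\ell).
\]
Hence $R(T)\le D\le(n/\gamma)(16k+2\ell)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
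By $d_t\le k$, \eqref{eq:bsize} and Jensen's inequality,
\[
A\le\sqrt{nk}\,\E b_{T+1}\le\sqrt{n(2VT+332n)}.
\]
Corollary~\ref{cor:decomp} then gives $R(T)\le20\sqrt{VnT}+260n$. Rewards are non-negative, so $R(T)\le VT$ as well. For the last inequality of the theorem, use the former bound if $VT\ge n$ and the latter otherwise.
\end{proof}

\section{Regret Lower Bound}\label{sec:lower}

We now show that every term in the upper bounds is needed. Define
\[
\mathcal R(v,\epsilon,T)=\min\left\{vT,\ \sqrt{vnT},\ \frac{vn}\epsilon\Big(1+\frac1k\log\Big(1+\frac{\epsilon^2T}{vn}\Big)\Big)\right\}.
\]

\begin{theorem}[Regret lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $n\ge2k$, $v\in\{1,\dots,k\}$, $0<\epsilon\le v/(32k)$ and $T\ge1$. Every algorithm, even one that knows these parameters, has $R(T)\ge c\,\mathcal R(v,\epsilon,T)$ on some instance in $\M(v,\epsilon)$.
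\end{theorem}

\begin{proof}
Lemmas~\ref{lem:log} and~\ref{lem:additive} in Appendix~\ref{app:lower} bound the worst-case regret from below by absolute constants times
\[
\frac{vn}{k\epsilon}\log\Big(1+\frac{\epsilon^2T}{vn}\Big)\qquad\text{and}\qquad\min\Big\{vT,\sqrt{vnT},\frac{vn}\epsilon\Big\},
\]
respectively. The sum of these two quantities is at least $\mathcal R(v,\epsilon,T)$.
\end{proof}

Combining this with Theorems~\ref{thm:gap} and~\ref{thm:free} gives the minimax rate.

\begin{corollary}[Minimax regret]\label{cor:minimax}
In the parameter range of Theorem~\ref{thm:lower}, the minimax regret over $\M(v,\epsilon)$ is $\Theta(\mathcal R(v,\epsilon,T))$, with absolute constants. Algorithm~\ref{alg:main} attains it for all $v,\epsilon,T$ simultaneously.
\end{corollary}

The first quantity in the proof is a finite-time form of the lower bounds of \citet{yang2021}. They suggested that instances without a total order might give stronger bounds. By Theorem~\ref{thm:gap}, the coefficient of $\log T$ cannot be improved beyond a constant factor.

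The second quantity is where set dependence matters. We give each optimal arm an advantage of order only $\epsilon/k$, and restore the gap $\epsilon$ by lowering the rewards of wrong arms in sets close to $s^*$. Those sets are very informative, but the learner rarely finds them. For example, take $v=k$, $n=2k$, $\epsilon=1/32$ and $T=k^2$. The minimax regret is then $\Omega(k^2)$, while set-independent rewards allow $O(k\log^2k)$ \citep{zimmert2019}.

Finally, consider the algorithm of \citet{yang2021}. It plays the $k$ largest indices $C_i/N_i+\sqrt{\alpha\log T/N_i}$, where $N_i$ and $C_i$ are the play count and total reward of arm $i$. Unplayed arms have infinite index, and ties are broken uniformly at random.

\begin{proposition}[Top-$k$ UCB is suboptimal]\label{prop:ucb}
Let $n=2k\ge4$, let $0<\epsilon\le1$, and let $\alpha\ge2$ be rational. There is an instance in $\M(k,\epsilon)$ on which top-$k$ UCB has
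\[
R(T)\ge\frac{\alpha kn\log T}{384\,\epsilon}\qquad\text{whenever }T\ge\max\{8,\ \alpha k^2\epsilon^{-2}\log T\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:ucb}. We do not determine the exact rate of UCB. Nor do we claim optimality for $k>n/2$, where our upper bounds remain valid.

\section{Beyond Binary Reward}\label{sec:ext}

Section~\ref{sec:upper} already allows any rewards in $[0,1]$. For rewards in $[0,B]$ with $B$ known, run Algorithm~\ref{alg:main} on the rewards divided by $B$. This preserves Assumption~\ref{as:weak} and divides $V$, the gap and the regret by $B$. Theorems~\ref{thm:gap} and~\ref{thm:free} then give the following.

\begin{corollary}
Suppose the rewards lie in $[0,B]$, Assumption~\ref{as:weak} holds, and the gap is at least $\epsilon>0$. The rescaled algorithm satisfies
\[
R(T)=O\left(\min\left\{\sqrt{BVnT},\ \frac{BVn}\epsilon\Big(1+\frac1k\log\Big(1+\frac{\epsilon^2T}{BVn}\Big)\Big)\right\}\right).
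\]
Since $V\le kB$ and $\epsilon\le V/k$, this is $O\big(\min\{B\sqrt{knT},\ B^2n(k+\log T)/\epsilon\}\big)$.
\end{corollary}

\appendix

\section{Technical Results}

\begin{lemma}[One update at most doubles a probability]\label{lem:double}
If $0\le g\le g'\le g+1/\phi(g,b)$, then $\phi(g,b)\le\phi(g',b)\le2\phi(g,b)$.
\end{lemma}

\begin{proof}
The first inequality is monotonicity. Let $w=w(g,b)$ and $w'=w(g',b)$. If $b\le2$, then $w\le1$, so $\phi(g,b)\ge1/2$ and we are done. If $b>2$, then $w\le b/2$ gives
\[
w'\ge w-\frac{1+w^2}{2b}\ge w-\frac{1+w}4 .
\]
Thus $w\le(4w'+1)/3$, and
\[
1+w^2\le1+\tfrac19(4w'+1)^2=2(1+w'^2)-\tfrac29(w'-2)^2\le2(1+w'^2).\qedhere
\]
\end{proof}

Let $\Lambda(b)=K(0,b)=b^2-2b\arctan(b/2)$. The functions $K$ and $\log\phi$ are continuously differentiable, including where $g=b^2$.

\begin{lemma}[Derivatives]\label{lem:deriv}
For $g\ge0$ and $b>0$, writing $\phi=\phi(g,b)$ and $K=K(g,b)$:
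\begin{enumerate}
\item[(a)] $\partial_g(g+K)=\phi$, and $g+K\ge\Lambda(b)\ge b^2-\pi b$;
\item[(b)] $\Lambda'(b)\ge\max\{0,\,2b-\pi\}$;
\item[(c)] $\partial_bK-(1-\phi)\Lambda'(b)-\frac32\partial_b\log\phi\le7\sqrt{\phi(1-\phi)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Where $w>0$, we have $\partial_gw=-1/(2b)$ and $\partial_bw=1-w/b\in[\frac12,1]$. The derivative of $w-\arctan w$ in $w$ is $1-\phi$. Hence
\[
\partial_gK=-(1-\phi),\qquad \partial_bK=2b(1-\phi)+2w\phi-2\arctan w,\qquad-\partial_b\log\phi\le2w\phi .
\]
These also hold where $w=0$. Part (a) follows, since $g+K$ is increasing in $g$.

For (b), $\Lambda(b)=2b\,(b/2-\arctan(b/2))$ is a product of non-negative increasing functions, so $\Lambda'\ge0$. With $\vartheta=\arctan(b/2)$ we have $\Lambda'(b)=2b-2\vartheta-\sin2\vartheta$, and $\sin2\vartheta\le\pi-2\vartheta$.

For (c), part (b) bounds the left side by $\pi(1-\phi)-2\arctan w+5w\phi$. As $w\phi=\sqrt{\phi(1-\phi)}$, it suffices to prove $\pi(1-\phi)-2\arctan w\le2w\phi$. With $w=\tan\vartheta$, this says that
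\[
h(\vartheta)=\sin2\vartheta+2\vartheta-\pi\sin^2\vartheta\ge0\quad\text{on }[0,\pi/2].
\]
The function $h$ vanishes at both endpoints. Its derivative $2\cos\vartheta\,(2\cos\vartheta-\pi\sin\vartheta)$ changes sign once, from positive to negative. So $h\ge0$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:path}}

Define
\[
\Phi(G,b)=\sum_{i=1}^n\big[G_i+K(G_i,b)\big]-(n-k)\Lambda(b),\qquad
\widetilde\Phi(G,b)=\Phi(G,b)-\frac32\sum_{i=1}^n\log\phi(G_i,b).
\]
Lemma~\ref{lem:deriv}(a) gives
\begin{equation}\label{eq:philower}
\Phi(G,b)\ge\sum_{i\in s^*}\big[G_i+K(G_i,b)\big]\ge k(b^2-\pi b).
\end{equation}
Initially $\Phi(0,b_1)=k\Lambda(b_1)\le kb_1^2\le4n$. We split round $\tau$ into two moves.

\paragraph{Step 1: the scores move and the threshold is fixed.}
Let $r_i=\phi(G_i(\tau+1),b_\tau)/x_i(\tau)$. By Lemma~\ref{lem:double}, $r_i\in[1,2]$, and $r_i=1$ for unplayed arms. By Lemma~\ref{lem:deriv}(a) and the monotonicity of $\phi$ in $g$, a played arm increases $\Phi$ by at most
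\[
\phi(G_i(\tau+1),b_\tau)\,\hat X_i(\tau)=r_iX_i(\tau)\le X_i(\tau)+r_i-1\le X_i(\tau)+\tfrac32\log r_i .
\]
So $\widetilde\Phi$ increases by at most $W_\tau-W_{\tau-1}$.

\paragraph{Step 2: the threshold moves and the scores are fixed.}
For $b\in[b_\tau,b_{\tau+1}]$, let $y_i=\phi(G_i(\tau+1),b)$. Then $\sum_iy_i\ge k$ and $y_i\le2x_i(\tau)$. Therefore
\[
\sum_iy_i(1-y_i)\le\sum_{i\in s^*}(1-y_i)+\sum_{j\notin s^*}y_j\le2\sum_{j\notin s^*}y_j\le4d_\tau .
\]
Since $n-k\ge\sum_i(1-y_i)$ and $\Lambda'\ge0$, Lemma~\ref{lem:deriv}(c) and Cauchy--Schwarz give
\[
\partial_b\widetilde\Phi(G(\tau+1),b)\le7\sum_i\sqrt{y_i(1-y_i)}\le14\sqrt{nd_\tau}.
\]

\paragraph{Step 3: summation.}
By concavity, $\sum_i\log x_i(t+1)\le n\log(k/n)=\sum_i\log x_i(1)$. So over the first $t$ rounds, $\Phi$ increases by no more than $\widetilde\Phi$ does. Hence
\[
\Phi(G(t+1),b_{t+1})\le4n+W_t+14\sum_{\tau=1}^t\sqrt{nd_\tau}\,(b_{\tau+1}-b_\tau).
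\]
With \eqref{eq:philower}, this proves \eqref{eq:path}. Since $d_\tau\le k\le n$, it also gives, for $b=b_{t+1}$,
\[
kb^2\le4n+W_t+18\sqrt{nk}\,b\le W_t+166n+\tfrac12kb^2 .
\]
This is \eqref{eq:bsize}.\qed

\subsection{A Supporting Lemma}

An optimal arm that earns much more than the average $q$ spends little time below the threshold.

\begin{lemma}\label{lem:heavy}
Under Assumption~\ref{as:weak}, every $i\in s^*$ satisfies
\[
(P_i^*-9q)_+\sum_{t=1}^T\PP\big(G_i(t)<b_t^2\big)\le\frac{551n}k .
\]
\end{lemma}

\begin{proof}
Assume $P_i^*>9q$. Let $\Gamma_t=(2W_{t-1}+332n)/k$ and $z_t=\Gamma_t-G_i(t)$. By \eqref{eq:bsize}, $\Gamma_t\ge b_t^2$. The increment $\zeta_t=\Gamma_{t+1}-\Gamma_t$ lies in $[0,2]$, and $\E_t\zeta_t\le2q$ because $s^*$ is optimal. By \eqref{eq:phi},
\[
\hat X_i(t)\le1+w(G_i(t),b_t)^2\le1+(b_t^2-G_i(t))_+\le1+(z_t)_+ .
\]
So $z_t-\hat X_i(t)\ge\min\{z_t,0\}-1$.

Let $f(z)=2e^{z/2}$ for $z\le0$ and $f(z)=2+z$ for $z\ge0$. This function is positive and convex, with $f'(z)=e^{\min\{z,0\}/2}$. Pass from $z_t$ to $z_{t+1}$ through $z_t-\hat X_i(t)$. Convexity gives
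\[
f(z_{t+1})-f(z_t)\le\zeta_tf'(z_t+2)-\hat X_i(t)f'\big(z_t-\hat X_i(t)\big)\le f'(z_t)\big(e\,\zeta_t-e^{-1/2}\hat X_i(t)\big).
\]
By Lemma~\ref{lem:key} and $2e^{3/2}<9$, the conditional mean of the right side is at most $-e^{-1/2}(P_i^*-9q)f'(z_t)$. Summing over $t$,
\[
(P_i^*-9q)\sum_{t=1}^T\E f'(z_t)\le e^{1/2}f(z_1)=e^{1/2}\Big(2+\frac{332n}k\Big)\le\frac{551n}k .
\]
Finally, $G_i(t)<b_t^2$ implies $z_t>0$, and then $f'(z_t)=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:speed}}

We use a second potential, a smoothed form of the largest distance from an optimal arm up to the threshold:
\[
\Psi_t=\max\Big\{\sum_{i\in s^*}\Big[\lambda_i\big(b_t^2-G_i(t)\big)-\tfrac43b_t\lambda_i^{3/2}\Big]\ :\ \lambda\ge0,\ \sum_{i\in s^*}\lambda_i\le1\Big\}.
\]
In this proof all sums over $i$ run over $s^*$, and $w_i=w(G_i(t),b_t)$.

\paragraph{Step 1: the maximizer has total mass comparable to $u_t$.}
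Let $a=0$ if $\sum_iw_i^2\le1$. Otherwise let $a>0$ solve $\sum_i(w_i-a)_+^2=1$. Put $\lambda_i(t)=(w_i-a)_+^2$. At $\lambda(t)$, each partial derivative of the concave objective is at most $2b_ta$, with equality when $\lambda_i(t)>0$. The mass constraint is tight if $a>0$. So $\lambda(t)$ is a maximizer. It is determined before round $t$, and $\lambda_i(t)\le\one\{G_i(t)<b_t^2\}$.

Its mass is $\min\{1,\sum_iw_i^2\}$, whereas $d_t=\sum_iw_i^2/(1+w_i^2)$. If some $w_i\ge1$, then $u_t\ge1/2$. Otherwise $\sum_iw_i^2\le2d_t$. In both cases,
\begin{equation}\label{eq:mass}
u_t\le\sum_i\lambda_i(t)\le2u_t .
\end{equation}

\paragraph{Step 2: the size of the potential.}
Taking $\lambda=0$ shows that $\Psi_t\ge0$. Relaxing the constraints to $\lambda_i\in[0,1]$ gives
\begin{equation}\label{eq:psisize}
\Psi_t\le2b_t\sum_i\max_{0\le\lambda\le1}\big(\lambda w_i-\tfrac23\lambda^{3/2}\big)=2b_t\sum_i\int_0^{w_i}\min\{1,y^2\}\,dy\le2\sum_iK(G_i(t),b_t).
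\end{equation}
The last step uses $\min\{1,y^2\}\le2y^2/(1+y^2)$.

\paragraph{Step 3: the change in one round.}
Since $\lambda_i(t)^{1/2}\le w_i\le b_t/2$, we have
\[
\tfrac43(b_{t+1}-b_t)\lambda_i(t)^{3/2}\le\tfrac13(b_{t+1}^2-b_t^2)\lambda_i(t).
\]
Use $\lambda(t)$ as a feasible point for $\Psi_{t+1}$. With \eqref{eq:mass}, this gives
\[
\Psi_{t+1}-\Psi_t\ge\tfrac23u_t(b_{t+1}^2-b_t^2)-\sum_i\lambda_i(t)\hat X_i(t).
\]
Sum over $t$ and take expectations. We use \eqref{eq:psisize}, the bound $\lambda_i(t)\le1$, and the fact that each term of $U$ is non-negative. The result is
\[
\tfrac23J\le2Z+U+\E\sum_{t=1}^T\sum_i\lambda_i(t)P_i^* .
\]

\paragraph{Step 4: conclusion.}
Write $P_i^*\le9q+(P_i^*-9q)_+$. By \eqref{eq:mass} and Lemma~\ref{lem:heavy}, the last expectation is at most $18q\,\E\sum_tu_t+551n$. Lemma~\ref{lem:key} gives $R(T)\ge\frac35\epsilon\,\E\sum_tu_t$. Hence
\[
J\le3Z+\tfrac32U+45\,\frac q\epsilon R(T)+827n .
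\]
The lemma follows because $q/\epsilon\ge1$ by \eqref{eq:epsq}.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

In the first two subsections, fix an algorithm and parameters as in Theorem~\ref{thm:lower}. Put $\eta=k\epsilon/v\le1/32$.

We describe an instance by numbers $m(i|s)\in[\frac14,\frac34]$. When $s$ is played, $v$ of its arms are chosen uniformly without replacement and \emph{examined}. Each examined arm receives an independent Bernoulli reward with mean $m(i|s)$, and the other arms receive zero. Thus $P(i|s)=\frac vk\,m(i|s)$, and at most $v$ arms are rewarded. We include the examined arms in the history, which can only help the learner.

For $|y|\le\frac14$,
\begin{equation}\label{eq:kl}
\KL\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+y)\big)=-\tfrac12\log(1-4y^2)\le4y^2 .
\end{equation}
We use three standard facts \citep[Chapters 14 and 15]{ls2020}. By the chain rule, the divergence between two laws of the history is the expected sum, under the first law, of the one-round divergences. Pinsker's inequality bounds total variation by $\sqrt{\KL/2}$. The Bretagnolle--Huber inequality states that $\PP(E)+\PP'(E^c)\ge\frac12e^{-\KL(\PP\|\PP')}$ for every event $E$.

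\subsection{The Logarithmic Term}

This part is the usual change-of-measure argument.

\begin{lemma}\label{lem:log}
Some instance in $\M(v,\epsilon)$ has $R(T)\ge\frac{vn}{64k\epsilon}\log\big(1+\frac{\epsilon^2T}{vn}\big)$.
\end{lemma}

\begin{proof}
In the base instance, $m(i|s)$ is $\frac12+2\eta$ for $i<k$, is $\frac12+\eta$ for $i=k$, and is $\frac12$ for $i>k$. For $j>k$, instance $j$ differs only in that $m(j|s)=\frac12+2\eta$. All these instances have set-independent means and gap $\epsilon$. Let $\bar R$ be the largest regret among them, and let $N_j$ count the rounds with $j\in s(t)$.

The base regret is at least $\epsilon\sum_{j>k}\E N_j$. Since $n-k\ge n/2$, some $j>k$ has $\E N_j\le2\bar R/(\epsilon n)$ in the base instance. By \eqref{eq:kl}, the divergence from the base instance to instance $j$ is at most
\[
\frac vk\cdot16\eta^2\,\E N_j\le\frac{32k\epsilon\bar R}{vn}=:y .
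\]
The event $\{N_j\ge T/2\}$ costs at least $\epsilon T/2$ in the base instance, and its complement costs at least as much in instance $j$. Therefore $2\bar R\ge\frac14\epsilon Te^{-y}$, that is, $ye^y\ge4k\epsilon^2T/(vn)$. Since $e^{2y}\ge1+ye^y$, we get $y\ge\frac12\log(1+\epsilon^2T/(vn))$.
\end{proof}

\subsection{The Additive Term}\label{app:additive}

Let $8\epsilon/v\le\Delta\le1/4$; this range is non-empty. For sets $\theta$ and $s$, write $r=|s\setminus\theta|$, and call $s$ \emph{near} if $r<k/8$. Define the instance $\mathcal E_\theta$ by
\[
m(i|s)=\begin{cases}
\frac12+\Delta&\text{if }i\in s\cap\theta,\\
\frac12-\eta/r&\text{if $i\in s\setminus\theta$ and $s$ is near},\\
\frac12&\text{if $i\in s\setminus\theta$ and $s$ is not near}.
\end{cases}
\]
We call the term $\eta/r$ the \emph{penalty}. A set $s\ne\theta$ loses
\begin{equation}\label{eq:loss}
V(\theta)-V(s)=\frac vk\big(r\Delta+\eta\,\one\{s\text{ is near}\}\big)\ge\epsilon .
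\end{equation}
So $\theta$ is optimal, Assumption~\ref{as:weak} holds with equality, and $\mathcal E_\theta\in\M(v,\epsilon)$.

We will use the absolute constants
\[
\delta=10^{-6},\qquad C_1=\sup_{j\ge1}\frac{2j^3(1.51)^j}{2^{3j/4}-1},\qquad c_0=\min\Big\{\frac{\delta^3}2,\frac{10^{-5}}{C_1}\Big\}.
\]
The supremum is finite because $2^{3/4}>1.51$.

\begin{lemma}\label{lem:hidden}
Let $T_0\le T$ be a positive integer with $vT_0\Delta^2\le c_0n$. For uniformly random $\theta$, the expected regret on $\mathcal E_\theta$ in the first $T_0$ rounds is at least $v\Delta T_0/4$.
\end{lemma}

\begin{proof}
Let $\PP$ be the joint law of $\theta$ and the first $T_0$ rounds. Let $\PP^\circ$ be the corresponding law with the penalty removed. Let $M$ count the rounds in which a near set is played, and put
\[
F=\frac1{kT_0}\sum_{t\le T_0}|s(t)\setminus\theta|\in[0,1].
\]
By \eqref{eq:loss}, it suffices to prove $\E F\ge1/4$. We first analyze $\PP^\circ$, and then show that the penalty changes little.

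\emph{Step 1: simulation by membership queries.}
Let $N=\lfloor\delta^2/(2\Delta^2)\rfloor$. By \eqref{eq:kl} and Pinsker's inequality, the laws $\mu_0=\mathrm{Ber}(\frac12)^{\otimes N}$ and $\mu_1=\mathrm{Ber}(\frac12+\Delta)^{\otimes N}$ are within total variation $\delta$. Normalizing their pointwise minimum gives a law $\nu$ such that
\[
\mu_0=(1-\delta)\nu+\delta\nu_0,\qquad\mu_1=(1-\delta)\nu+\delta\nu_1
\]
for some laws $\nu_0,\nu_1$. This is trivially true if $N=0$.

We can therefore generate $\PP^\circ$ while accessing $\theta$ only through queries of the form ``is $i\in\theta$?''. At the start, query each arm independently with probability $\delta$. For a queried arm, draw the outcomes of its first $N$ examinations from $\nu_1$ or $\nu_0$, according to the answer. For the other arms, draw them from $\nu$. When an arm is examined for the $(N+1)$st time, query it if this has not been done, and draw all its further outcomes from the correct Bernoulli law.

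Let $I$ be the collection of arms queried by the end. There are $vT_0$ examinations, so
\[
\E^\circ|I|\le\delta n+\frac{vT_0}{N+1}\le\delta n+\frac{2c_0n}{\delta^2}\le2\delta n .
\]
Hence $\PP^\circ(|I|>n/1000)\le0.002$. If the queries were continued until every arm had been queried, the answers would form a uniformly random arrangement of $k$ ones and $n-k$ zeros. So the first $\lfloor n/1000\rfloor$ answers contain at most $k/1000$ ones on average, and more than $k/8$ with probability at most $0.008$. Thus the event
\[
\mathcal G=\{|I|\le n/1000,\ |I\cap\theta|\le k/8\}
\]
has probability at least $0.99$.

\emph{Step 2: near sets are rare.}
Let $\mathcal H$ consist of all the randomness of the simulation and the learner, together with the answers to the queries. It determines $I$, $\mathcal G$ and all played sets. Given $\mathcal H$, the collection $\theta\setminus I$ is uniform among the subsets of $[n]\setminus I$ of its size. So on $\mathcal G$, any $j$ given unqueried arms all lie in $\theta$ with conditional probability at most $a^j$, where $a=k/(0.999n)\le0.51$.

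Let $Y_t=|(s(t)\cap\theta)\setminus I|$. On $\mathcal G$ we have $\E^\circ[Y_t\mid\mathcal H]\le0.51k$. Therefore
\begin{equation}\label{eq:F}
\E^\circ F\ge0.99\,\big(1-\tfrac18-0.51\big)\ge0.36 .
\end{equation}
The number $2^{Y_t}$ counts the subsets of $s(t)\setminus I$ that lie in $\theta$. So on $\mathcal G$,
\[
\E^\circ[2^{Y_t}-1\mid\mathcal H]\le(1+a)^k-1\le ka(1+a)^{k-1}\le\frac{2k^2}n(1.51)^k .
\]
On $\mathcal G$, a near set has $Y_t>3k/4$. By Markov's inequality for $2^{Y_t}-1$, this has conditional probability at most $C_1/(nk)$. Hence $\E^\circ[M\one_{\mathcal G}]\le C_1T_0/(nk)$. With $M_0=100C_1T_0/(nk)$, we conclude that
\begin{equation}\label{eq:M}
\PP^\circ(M>M_0)\le0.02 .
\end{equation}

\emph{Step 3: restoring the penalty.}
Let $\PP'$ be the law under which the penalty applies only in the first $\lfloor M_0\rfloor$ rounds with a near set. By \eqref{eq:kl}, each such round contributes at most $\frac vk\cdot4\eta^2=4k\epsilon^2/v$ to $\KL(\PP^\circ\|\PP')$. The other rounds contribute nothing. Since $\epsilon\le v\Delta/8$,
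\[
\KL(\PP^\circ\|\PP')\le\frac{400C_1T_0\epsilon^2}{nv}\le7C_1\frac{vT_0\Delta^2}n\le7\cdot10^{-5}.
\]
So $\PP^\circ$ and $\PP'$ are within total variation $0.01$. Moreover, $\PP$ and $\PP'$ give the same probability to every outcome with $M\le M_0$. By \eqref{eq:F} and \eqref{eq:M},
\[
\E F\ge\E'\big[F\,\one\{M\le M_0\}\big]\ge0.36-0.02-0.01>\tfrac14 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:additive}
Some instance in $\M(v,\epsilon)$ has $R(T)\ge\frac{c_0}{128}\min\{vT,\sqrt{vnT},vn/\epsilon\}$.
\end{lemma}

\begin{proof}
Let $T_1=c_0vn/(64\epsilon^2)$. If $T\le T_1$, take $T_0=T$ and $\Delta=\min\{\frac14,\sqrt{c_0n/(vT)}\}$, which is at least $8\epsilon/v$. Lemma~\ref{lem:hidden} gives average regret at least $\min\{vT/16,\sqrt{c_0vnT}/4\}$.

If $T>T_1$, take $\Delta=8\epsilon/v$. When $T_1\ge1$, Lemma~\ref{lem:hidden} with $T_0=\lfloor T_1\rfloor$ gives average regret at least $2\epsilon T_0\ge\epsilon T_1$. When $T_1<1$, the first round alone costs at least $\epsilon/2\ge\epsilon T_1/2$ on average, because $\PP(s(1)=\theta)\le1/2$. Later rounds contribute non-negative regret, and $\epsilon T_1/2=c_0vn/(128\epsilon)$.
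\end{proof}

\subsection{Proof of Proposition~\ref{prop:ucb}}\label{app:ucb}

The instance is modeled on the disjoint paths of \citet{kveton2015}. Here it is the set dependence of the rewards that confines the algorithm to two disjoint sets.

Let $s^*=[k]$, and let $\bar s$ be its complement. Arms of $s^*$ always receive $1$. When $\bar s$ is played, its arms all receive one common $\mathrm{Ber}(1-\epsilon/k)$ reward. In every other set, arms of $\bar s$ receive $0$. Assumption~\ref{as:weak} holds, and the gap is $\epsilon$. Put $L=\alpha\log T\ge4$ and $N_*=Lk^2/(64\epsilon^2)$, so that $T\ge64N_*$.

UCB first plays a uniformly random set and then its complement. With probability $1-2/\binom{2k}k\ge2/3$, neither is $s^*$; condition on this. All arms of $s^*$ then have the same statistics, and so do all arms of $\bar s$. While this remains true, the two indices are
\[
1+\sqrt{L/N'}\qquad\text{and}\qquad1-H_N/N+\sqrt{L/N}.
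\]
Here $N'$ and $N$ are the respective play counts, and $H_N\ge1$ counts the zeros received by an arm of $\bar s$. Equality of the indices would make $\log T$ algebraic, which is impossible by Lindemann's theorem. By induction, only $s^*$ and $\bar s$ are played from round $3$ on, and $N+N'$ equals the number of completed rounds.

Draw the successive rewards of $\bar s$ in advance. Then $H_N-1$ is a sum of $N-1$ independent $\mathrm{Ber}(\epsilon/k)$ variables. Their sample means form a non-negative reverse martingale. By Doob's maximal inequality, with probability at least $1/2$ we have $H_N\le1+2\epsilon N/k$ for all $N$. On this event, for $N\le N_*$,
\[
\frac{H_N}N\le\frac1N+\frac{2\epsilon}k\le\frac12\sqrt{\frac LN}+\frac14\sqrt{\frac LN}.
\]
So while $N\le N_*$, the set $s^*$ is played only if $N'<16N$. If the final count $N$ were at most $N_*$, we would get $T=N+N'\le17N_*$, a contradiction.

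Hence $N>N_*$ with probability at least $1/3$. The first two rounds cost $k\ge\epsilon$ together, and each of the $N-1$ plays of $\bar s$ costs $\epsilon$. Therefore
\[
R(T)\ge\frac{\epsilon N_*}3=\frac{\alpha kn\log T}{384\,\epsilon},
\]
as claimed.\qed

\end{document}
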